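# What Slices Miss: The Blind Diameter of Sliced Distances between Token-Cloud Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The SOL distance represents a text by the cloud of its $L$ hidden states in $\mathbb R^d$ and compares distributions of clouds through their projections onto lines. We determine when projections onto $r$-dimensional subspaces give a better guarantee. For hidden states in the unit ball, let $\Delta$ be the largest nested Wasserstein distance between two cloud distributions whose projections onto every such subspace agree exactly. We prove that, as $m=\min(d,L)\to\infty$, the distance $\Delta$ tends to its maximal value $\sqrt2$ if and only if $r/m\to0$. For $r<m$, it tends to zero if and only if $r/m\to1$. In the worst case, slices of dimension $o(m)$ therefore certify asymptotically no more than the mean hidden state. When one distribution is exponentially close to that of independent uniform unit vectors, $m$ is large and $L\le e^{d/32}$, we also find the sharp rate: the largest undetected squared distance is $2-\Theta\big(\sqrt{r/m+(\log L)/d}\big)$.

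## 1 Introduction

Kornhardt et al. (2026) evaluate a language model by turning each text into the empirical measure of its hidden states. A text distribution then becomes a measure over measures, or *meta-measure*. Their distance SOL replaces the expensive nested Wasserstein distance between meta-measures by the double-sliced distance DSW of Piening & Beinert (2026). They prove that SOL separates uniform empirical text distributions if the encoder is injective and the slicing measure has full support.

This guarantee is qualitative. It leaves open how far apart two distributions with a small score can be. There are also many ways to refine the score. One can take more slices, maximize over them, replace the second slicing by exact transport, or project onto subspaces instead of lines.

We prove a lower bound for all these refinements at once. It applies to every score that compares, subspace by subspace, the laws of the projected clouds. Such a score vanishes whenever all projected laws agree. We call the largest nested distance of such a pair the *blind diameter*. It is governed by the smaller of the hidden dimension and the text length.

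**Contributions.** Throughout, clouds consist of $L$ points in the unit ball of $\mathbb R^d$, and $r<m=\min(d,L)$.

1. We locate both transitions of the blind diameter as $m\to\infty$. It is asymptotically maximal exactly for $r=o(m)$, and it vanishes exactly for $r=(1-o(1))m$ (Theorem 4.1).
2. Near the isotropic model, for large $m$ and $L\le e^{d/32}$, we determine the gap to the maximum up to universal constants (Theorem 4.2). This includes the case $r=1$ used by SOL.
3. We transfer the lower bounds to finite corpora under an abstract injective encoder (Corollary 4.3). For unit hidden states, we also show that small noise hides a collapse of any distribution onto $\exp(O(r(d+L)\log(dL)))$ clouds (Proposition 4.4).

## 2 Preliminaries

Let $d,L\ge2$ and $m:=\min(d,L)$. We write $B$ for the closed unit ball of $\mathbb R^d$ and $\mathrm{TV}(p,q):=\sup_E|p(E)-q(E)|$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

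**Token clouds.** We regard $X=(x_1,\dots,x_L)$ as a $d\times L$ matrix and set
$$\langle X,Y\rangle:=\frac1L\sum_{l=1}^L x_l^\top y_l,\qquad \|X\|^2:=\langle X,X\rangle,\qquad \mathrm{cl}(X):=\frac1L\sum_{l=1}^L\delta_{x_l}.$$
If $Y_\pi$ denotes $Y$ with its columns permuted by $\pi$, the Wasserstein-2 distance between clouds is $\mathrm W(\mathrm{cl}(X),\mathrm{cl}(Y))=\min_\pi\|X-Y_\pi\|$.

**Meta-measures.** Let $\mathcal M$ be the set of probability measures on $\mathrm{cl}(B^L)$. The *nested Wasserstein distance* $\mathbf W$ on $\mathcal M$ is the Wasserstein-2 distance with ground metric $\mathrm W$. Ordering the tokens uniformly at random gives the *lift* of $\boldsymbol\mu\in\mathcal M$. This is the unique exchangeable law $p$ on $B^L$ with $\mathrm{cl}_\#p=\boldsymbol\mu$.

The *isotropic model* is $\boldsymbol\omega:=\mathrm{cl}_\#\sigma$, where $\sigma$ is the uniform law on $\Omega:=(\mathbb S^{d-1})^L$.

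**Slices.** For $1\le r\le d$, we write $\boldsymbol\mu\sim_r\boldsymbol\nu$ if, for every orthogonal projection $P$ of rank $r$, the cloud $P_\#\mu$ has the same law under $\boldsymbol\mu$ and $\boldsymbol\nu$. If $X$ and $Y$ follow the two lifts, this means that $PX$ and $PY$ have the same law for every $P$. Equivalently,
$$\mathbb E\,e^{\mathrm i\langle T,X\rangle}=\mathbb E\,e^{\mathrm i\langle T,Y\rangle}\qquad\text{for all }T\in\mathbb R^{d\times L}\text{ with }\operatorname{rank}T\le r.\tag{1}$$

**SOL.** For $\xi\in\mathbb S^{d-1}$ and $g\in L_2([0,1])$, let $M_{\xi,g}(\mu)$ be the inner product of $g$ with the quantile function of $\mu$ projected along $\xi$. For uniform $\xi$ and a slicing measure $\gamma$ with finite second moment,
$$\mathrm{DSW}^2(\boldsymbol\mu,\boldsymbol\nu):=\mathbb E_{\xi,\,g\sim\gamma}\,\mathrm W^2\big((M_{\xi,g})_\#\boldsymbol\mu,(M_{\xi,g})_\#\boldsymbol\nu\big).$$
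SOL is $\sqrt d\,\mathrm{DSW}$, applied to the clouds of encoded prefixes. If $\boldsymbol\mu\sim_r\boldsymbol\nu$ for some $r\ge1$, every term in this expectation vanishes.

## 3 Current Guarantees for Sliced Distances

**Ordinary measures.** By the Cramér–Wold theorem, line projections determine a measure on $\mathbb R^d$. On a ball, sliced distances even control the Wasserstein distance at a Hölder rate. For sharp exponents and subspace variants, see Carlier et al. (2025) and Niles-Weed & Shkrob (2026). The examples in this theory necessarily have a positive sliced distance.

**Meta-measures.** Piening & Beinert (2026, Theorem 4.1) show that DSW is a metric on empirical meta-measures. For Gaussian slicing, it induces the nested topology when the numbers of clouds and tokens are fixed and the domain is compact. The metric property of SOL (Kornhardt et al., 2026, Proposition 4.2) builds on this result. Akbari et al. (2026) obtain a metric on all meta-measures over a compact domain by integrating each cloud against nonlinear test functions. Their distance involves no linear projection, so our lower bounds do not apply to it.

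**Qualitative obstructions.** Condition (1) only concerns the common zero set of the $(r+1)$-minors. The ridge-function criterion of Lin & Pinkus (1993) therefore implies non-uniqueness for ordered tuples when $r<m$. Likewise, projections at unknown angles lose the handedness of an object (see Panaretos, 2009). Neither fact says how large the undetected difference can be. To our knowledge, its size has not been determined before, even for $r=1$.

## 4 The Blind Diameter of Subspace Slicing

### 4.1 Two Transitions

The blind diameter is
$$\Delta=\Delta(d,L,r):=\sup\{\mathbf W(\boldsymbol\mu,\boldsymbol\nu):\ \boldsymbol\mu,\boldsymbol\nu\in\mathcal M,\ \boldsymbol\mu\sim_r\boldsymbol\nu\}.$$
For $r\ge m$, condition (1) gives $\Delta=0$. At the other end, equality of the mean hidden states already implies $\mathbf W\le\sqrt2$, by coupling the lifts independently.

**Theorem 4.1.** *For all $1\le r<m$,*
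$$2-C\sqrt{\frac{r+\log m}{m}}\ \le\ \Delta^2\ \le\ 2\Big(1-\frac{r-1}{m}\Big).\tag{2}$$
*If $m\to\infty$ and $r/m\to\alpha<1$, then*
$$\liminf\Delta\ \ge\ \exp\big(-9/(1-\alpha)^2\big).\tag{3}$$
*Consequently, along any sequence with $m\to\infty$ and $1\le r<m$,*
$$\Delta\to\sqrt2\iff r/m\to0,\qquad\qquad\Delta\to0\iff r/m\to1.$$

The equivalences follow from (2) and (3) by passing to subsequences. For example, let $L\ge d$. Then even slices that keep 99% of the hidden dimensions leave a blind diameter bounded away from zero as $d\to\infty$.

### 4.2 The Sharp Rate near the Isotropic Model

The lower bound in (2) does not require a specially designed reference distribution. Define
$$\Gamma:=\sup\{\mathbf W(\boldsymbol\mu,\boldsymbol\nu):\ \boldsymbol\mu,\boldsymbol\nu\in\mathcal M,\ \boldsymbol\mu\sim_r\boldsymbol\nu,\ \mathrm{TV}(\boldsymbol\mu,\boldsymbol\omega)\le e^{-(d+L)}\},\qquad \rho:=\sqrt{\frac rm+\frac{\log L}{d}}.$$

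**Theorem 4.2.** *There are universal constants $c,C,m_0>0$ such that the following holds for $1\le r<m$.*

1. *We have $\Gamma^2\ge2-C\rho$.*
2. *If $m\ge m_0$ and $L\le e^{d/32}$, then $\Gamma^2\le2-c\rho$.*

The proof has four steps.

*First*, we count the test functions available to all slices together. Although there is a continuum of subspaces, the count is that of a space with about $r(d+L-r)$ variables, rather than $dL$.

*Second*, we draw a random tree of clouds that is just large enough to reproduce these tests approximately, at every scale. Chaining shows that a typical isotropic cloud is almost orthogonal to the tree.

*Third*, we add an exponentially small mass to both distributions, so that all slices agree exactly.

*Fourth*, for the converse, we show that matching slices forces a large metric entropy. Sudakov's inequality turns this entropy into a coupling.

### 4.3 Consequences for SOL

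Our examples have densities, so they are consistent with the metric property on finite corpora. They show that injectivity alone cannot make this property quantitative, even for fixed $d$ and $L$.

**Corollary 4.3.** *Let $1\le r<m$ and $\eta>0$. There are a finite vocabulary $\mathcal V$, an injective map $h:\mathcal V^{\le L}\to B$ on prefixes, and two uniform empirical distributions on $\mathcal V^L$ with the following properties. Their cloud distributions have nested distance at least $\Delta-\eta$. Their SOL distance is at most $\eta$, and so is their nested distance after any orthogonal projection of rank $r$.*

Kornhardt et al. (2026) observe that SOL detects collapse onto a single text. The next result limits the detection of collapse onto many texts, for an arbitrary data distribution with unit hidden states.

**Proposition 4.4.** *Let $1\le r<m$ and $0<\varepsilon\le1$, and let $\boldsymbol\mu\in\mathcal M$ be supported on $\mathrm{cl}(\Omega)$. There is a meta-measure $\boldsymbol\mu_0$ on at most $8(6dL/\varepsilon^2)^{r(d+L)}$ clouds from $\operatorname{supp}\boldsymbol\mu$, and there are $\boldsymbol\mu'\sim_r\boldsymbol\mu_0'$ in $\mathcal M$, such that $\mathbf W(\boldsymbol\mu,\boldsymbol\mu')\le\varepsilon$ and $\mathbf W(\boldsymbol\mu_0,\boldsymbol\mu_0')\le\varepsilon$.*

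All proofs are in Appendix A.

## 5 Conclusion

For distributions of bounded token clouds, linear slices control the nested distance in the worst case only if they keep almost all of $\min(d,L)$ dimensions. If they keep a vanishing fraction, their asymptotic guarantee is that of the mean hidden state.

These are worst-case results, and we do not claim that trained encoders produce our examples. Two rates remain open. For unrestricted pairs, (2) only places $2-\Delta^2$ between a linear and a square-root order. Moreover, the two bounds on $\Delta$ decay at different speeds as $\alpha\to1$.

## References

- E. Akbari, A. Moradipari, K. Han, H. Pirsiavash, Y. Bai, R. Diaz Martin, S. Kolouri. Vertical sliced Wasserstein distances for meta-measures. arXiv:2610.20743, 2026.
- N. Alon, O. Goldreich, Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.*, 2003.
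- R. Bishop, R. Crittenden. *Geometry of Manifolds*. Academic Press, 1964.
- A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- G. Carlier, A. Figalli, Q. Mérigot, Y. Wang. Sharp comparisons between sliced Wasserstein and standard 1-Wasserstein distances. Preprint, 2025.
- F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
- X. He, A. Yener. MIMO wiretap channels with unknown and varying eavesdropper channel states. *IEEE Trans. Inform. Theory*, 2014.
- G. Kornhardt, M. Piening, J. Chemseddine, G. Steidl. SOL: Measuring gaps between text distributions by double sliced Wasserstein metrics. arXiv:2610.06513, 2026.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- V. Ya. Lin, A. Pinkus. Fundamentality of ridge functions. *J. Approx. Theory*, 1993.
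- J. Niles-Weed, J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.
- V. Panaretos. On random tomography with unobservable projection angles. *Ann. Statist.*, 2009.
- M. Piening, R. Beinert. Slicing Wasserstein over Wasserstein via functional optimal transport. *ICLR*, 2026.
- V. Tchakaloff. Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.*, 1957.
- C. Villani. *Topics in Optimal Transportation*. AMS, 2003.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.

## A Proofs and Theoretical Details

Fix $1\le r<m$ and put
$$n:=(d-1)L=\dim\Omega,\qquad D:=r(d+L-r)+1.$$
Then $d+L\le D\le r(d+L)$ and $dL\rho^2=r\max(d,L)+L\log L$.

We use three elementary facts. Since the cost lies in $[0,4]$, gluing with a maximal coupling gives
$$|\mathbf W^2(\boldsymbol\mu,\boldsymbol\nu)-\mathbf W^2(\boldsymbol\mu',\boldsymbol\nu)|\le4\,\mathrm{TV}(\boldsymbol\mu,\boldsymbol\mu').\tag{4}$$
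A uniform unit vector $x$ satisfies $\mathbb Ee^{x^\top v}\le e^{|v|^2/(2d)}$. Hence, for $X\sim\sigma$, fixed $V$ with $\|V\|=1$, and $u\ge0$,
$$\mathbb P(\langle X,V\rangle\ge u)\le e^{-dLu^2/2}.\tag{5}$$
Finally, a ball of radius $R$ in $\mathbb R^k$ has volume at most $(2\pi eR^2/k)^{k/2}$.

### A.1 The Upper Bound in (2)

Let $X,Y$ follow the lifts of $\boldsymbol\mu\sim_r\boldsymbol\nu$.

*A coupling.* Let $S$ be an orthogonal projection of $\mathbb R^{d\times L}$ of one of two kinds. Either $SX=PX$ with $P$ of rank $r-1$, or $S$ keeps the first $r-1$ columns and sets the others to zero.

A linear functional of $SX$ and one further entry $X_{il}$ has the form $\langle T,X\rangle$ with $\operatorname{rank}T\le r$. By (1), the pairs $(SX,X_{il})$ and $(SY,Y_{il})$ have the same law. Therefore $SX$ and $SY$ have the same law, and
$$\mathbb E[X\mid SX=z]=\mathbb E[Y\mid SY=z]=:a(z).$$
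Draw $Z$ from this common law. Given $Z$, draw $X$ and $Y$ independently from their conditional laws. Since conditional means minimize the squared error,
$$\mathbf W^2(\boldsymbol\mu,\boldsymbol\nu)\le\mathbb E\|X-a(Z)\|^2+\mathbb E\|Y-a(Z)\|^2\le\mathbb E\|X-SX\|^2+\mathbb E\|Y-SY\|^2.$$

*Choice of $S$.* For the second kind, each term on the right is at most $1-(r-1)/L$. For the first kind, note that $\mathbb Ex_1x_1^\top=\mathbb Ey_1y_1^\top$ by (1), and that this matrix has trace at most one. Let $P$ project onto its top $r-1$ eigenvectors. Then each term is at most $1-(r-1)/d$. ∎

### A.2 Counting the Test Functions

We use standard facts on spherical harmonics (Dai & Xu, 2013, Chapter 1). Write $L_2(\sigma)=\bigoplus_{j\in\mathbb N_0^L}\mathcal H_j$, where $\mathcal H_j$ consists of the functions that are spherical harmonics of degree $j_l$ in $x_l$. Let $E_j$ be the orthogonal projection onto $\mathcal H_j$. Set $|j|:=\sum_lj_l$ and $E_{(k)}:=\sum_{|j|=k}E_j$.

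We normalize the heat semigroup on $\Omega$ by
$$H_t:=\sum_je^{-t\lambda_j}E_j,\qquad\lambda_j:=\sum_{l=1}^L\frac{j_l(j_l+d-2)}{d-1}\ \ge\ \max\Big\{|j|,\frac{|j|^2}{n}\Big\}.\tag{6}$$
Its kernel $k_t$ is smooth and symmetric, and $k_t(Z,\cdot)$ is a probability density with respect to $\sigma$. If $Y$ has this density, then $\mathbb EY=e^{-t}Z$, so that
$$\mathbb E\|Y-Z\|^2=2(1-e^{-t})\le2t.\tag{7}$$

Let $\mathcal R\subset L_2(\sigma)$ be the closed span of the functions $f(PX)$, where $f$ is a polynomial and $P$ is an orthogonal projection of rank $r$. Let $\Pi$ be the orthogonal projection onto $\mathcal R$, and put $\mathcal R_k:=E_{(k)}\mathcal R$.

**Lemma A.1.** *The projection $\Pi$ commutes with every $E_j$. For $0<u\le1$,*
$$\sum_{k\ge0}e^{-2uk}\dim\mathcal R_k\le(2/u)^D.\tag{8}$$
*Moreover, $\tau(t):=\int\|\Pi k_t(Z,\cdot)\|_{L_2}^2\,\mathrm d\sigma(Z)$ satisfies, for $0<t,\varepsilon\le1$,*
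$$\tau(t)\le(2/t)^D,\qquad\qquad\tau(\varepsilon^2/2)\le e^n(2/\varepsilon)^D.\tag{9}$$

*Proof. Invariance.* Consider a single token and a polynomial $f(Px)$. Its harmonic component of degree $i$ is a homogeneous polynomial of degree $i$ that is invariant under the orthogonal group of $\ker P$. It is thus a polynomial in $Px$ and $|x-Px|^2$. On the sphere, $|x-Px|^2=1-|Px|^2$. So this component is a polynomial of degree at most $i$ in $Px$.

Every $f(PX)$ is a sum of products of single-token polynomials. Hence $E_j$ maps it to a polynomial in $PX$ of degree at most $|j|$. In particular $E_j\mathcal R\subset\mathcal R$. Since $E_j$ is self-adjoint, it commutes with $\Pi$.

*Dimension.* The projection $E_{(k)}$ annihilates polynomials of degree less than $k$. By the previous step, $\mathcal R_k\subset E_{(k)}\mathcal F_k$, where
$$\mathcal F_k:=\operatorname{span}\{f(AX):\ A\in\mathbb R^{r\times d},\ f\text{ a homogeneous polynomial of degree }k\text{ on }\mathbb R^{r\times L}\}.$$
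Matrices $A$ with an invertible leading $r\times r$ block are dense, and finite-dimensional subspaces are closed. After absorbing this block into $f$, we may thus restrict to $A=[I\,|\,A']$.

The expression $f([I\,|\,A']X)$ is a polynomial of degree at most $k$ in the $r(d-r)$ entries of $A'$. Its coefficients are polynomials in $X$ that depend linearly on $f$. Consequently,
$$\dim\mathcal R_k\le\binom{k+rL-1}{k}\binom{k+r(d-r)}{k}.$$
We multiply each binomial by $e^{-uk}$ and bound the sum of the products by the product of the sums. This gives $(1-e^{-u})^{-D}\le(2/u)^D$ and proves (8).

*Trace.* The quantity $\tau(t)$ is the squared Hilbert–Schmidt norm of $\Pi H_t$. By commutation,
$$\tau(t)=\sum_je^{-2t\lambda_j}\dim(E_j\mathcal R).$$
The first bound in (9) follows from $\lambda_j\ge|j|$ and (8). For the second, (6) gives $\varepsilon^2\lambda_j\ge\varepsilon^2|j|^2/n\ge2\varepsilon|j|-n$. ∎

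The next lemma converts approximate agreement into exact agreement.

**Lemma A.2.** *Let $\varphi\in L_2(\sigma)$ be a probability density with $\|\Pi(\varphi-1)\|_{L_2}\le\delta$. Then there are $\boldsymbol\mu\sim_r\boldsymbol\nu$ in $\mathcal M$ with*
$$\mathrm{TV}(\boldsymbol\mu,\boldsymbol\omega)\le\delta,\qquad\mathrm{TV}(\boldsymbol\nu,\mathrm{cl}_\#(\varphi\sigma))\le\delta.$$

*Proof.* Put $\zeta:=\Pi(\varphi-1)$. Since $1\in\mathcal R$, this function has mean zero. Its positive and negative parts therefore have the same integral $a\le\delta$. Define the probability measures
$$p:=\frac{1+\zeta_+}{1+a}\,\sigma,\qquad q:=\frac{\varphi+\zeta_-}{1+a}\,\sigma.$$
They lie within total variation $a$ of $\sigma$ and $\varphi\sigma$, respectively. The density of $q-p$ is $(\varphi-1-\zeta)/(1+a)$, which is orthogonal to $\mathcal R$. For each $P$, the compactly supported laws of $PX$ under $p$ and $q$ thus have equal moments, so they coincide. Take $\boldsymbol\mu=\mathrm{cl}_\#p$ and $\boldsymbol\nu=\mathrm{cl}_\#q$. ∎

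### A.3 Proof of Theorem 4.2(1)

*The tree.* Set $b:=256^D$ and $t_i:=4^{1-i}$, and choose $J\ge1$ with $2t_J\le\rho^2$. Consider a $b$-ary tree of depth $J$. The nodes of level one receive independent labels with law $\sigma$. For $i\ge2$, given the earlier levels, each child $w$ of a node $v$ of level $i-1$ independently receives a label $Z_w$ with density $k_{t_{i-1}-t_i}(Z_v,\cdot)$. Every label has marginal law $\sigma$. Define
$$\varphi_0:=1,\qquad\varphi_i:=b^{-i}\sum_{w\text{ of level }i}k_{t_i}(Z_w,\cdot).$$

*Approximate agreement.* By the semigroup property, $(\varphi_i)$ is a martingale. Given the earlier levels, the $b^i$ summands of $\varphi_i$ are independent. Bounding their variances by their second moments and using (9), we get
$$\mathbb E\|\Pi(\varphi_i-\varphi_{i-1})\|_{L_2}^2\le b^{-i}\tau(t_i)\le(4^D/b)^i=64^{-iD}.$$
The increments are orthogonal, so $\mathbb E\|\Pi(\varphi_J-1)\|_{L_2}^2\le2\cdot64^{-D}$. By Markov's inequality, with probability at least $2/3$,
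$$\|\Pi(\varphi_J-1)\|_{L_2}\le\sqrt6\cdot8^{-D}\le e^{-(d+L)}.\tag{10}$$

*Increments.* For a given tree, let $Z^1,\dots,Z^J$ be the labels along the path to a uniformly random leaf. Put $V_1:=Z^1$ and $V_i:=Z^i-Z^{i-1}$ for $i\ge2$. Let $s_i^2$ be the average of $\|V_i\|^2$ over the leaves.

We have $s_1=1$, and (7) gives $\mathbb Es_i^2\le6\cdot4^{1-i}$ for $i\ge2$. Hence $\mathbb Es_i\le5\cdot2^{-i}$ for all $i$. With probability at least $2/3$,
$$\sum_{i=1}^J\sqrt i\,s_i\le30.\tag{11}$$
We fix a tree that satisfies both (10) and (11).

*Chaining.* Let $X\sim\sigma$, and let $V$ be a random matrix with at most $N$ possible values and arbitrary dependence on $X$. Cauchy–Schwarz, (5) and a union bound over the nonzero values $v$ yield
$$\mathbb E\langle X,V\rangle\le\big(\mathbb E\|V\|^2\big)^{1/2}\Big(\mathbb E\max_v\big\langle X,\tfrac{v}{\|v\|}\big\rangle^2\Big)^{1/2}\le C\Big(\mathbb E\|V\|^2\,\frac{\log(2N)}{dL}\Big)^{1/2}.\tag{12}$$

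Now take any coupling of $X\sim\sigma$ and $Y\sim\varphi_J\sigma$. We can generate $Y$ by choosing a random leaf and then sampling from $k_{t_J}(Z^J,\cdot)$. By gluing, we place this leaf on the same probability space. Let $\pi$ maximize $\langle X,Y_\pi\rangle$.

The matrix $(V_i)_\pi$ has at most $b^iL!$ values, and $\log(2b^iL!)\le Ci\,dL\rho^2$. Thus (7), (11) and (12) give
$$\mathbb E\langle X,Y_\pi\rangle\le\sum_{i=1}^J\mathbb E\langle X,(V_i)_\pi\rangle+\mathbb E\|Y-Z^J\|\le C\rho\sum_{i=1}^J\sqrt i\,s_i+\sqrt{2t_J}\le C\rho.$$

*Conclusion.* Every coupling of the two cloud distributions arises from a coupling of $X$ and $Y$, by disintegration. Since $\|X\|=\|Y\|=1$, we obtain
$$\mathbf W^2(\boldsymbol\omega,\mathrm{cl}_\#(\varphi_J\sigma))\ge2-C\rho.$$
Apply Lemma A.2 with (10). By (4), the resulting pair loses at most $8e^{-(d+L)}\le8\rho$ in squared distance. ∎

### A.4 Proof of Theorem 4.2(2)

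We may assume $r\le m-2$. Indeed, $\sim_{m-1}$ implies $\sim_{m-2}$, and this replacement changes $\rho$ by a bounded factor.

Let $\boldsymbol\mu\sim_r\boldsymbol\nu$ with $\mathrm{TV}(\boldsymbol\mu,\boldsymbol\omega)\le\delta:=e^{-(d+L)}$, and let $p,q$ be the lifts. Lifting is a Markov kernel, so $\mathrm{TV}(p,\sigma)\le\delta$.

**Lemma A.3.** *Assume $m\ge m_0$ and $L\le e^{d/32}$. Let $K\subset B^L$ be a Borel set with $q(K)\ge\kappa:=1/(3m)$. If $N$ balls of $\|\cdot\|$-radius $1/4$ cover $K$, then $\log N\ge c\,dL\rho^2$.*

*Proof.* Assign to each $Y\in K$ a center $z=z(Y)$ with $\|Y-z\|\le1/4$. We derive three bounds on $N$.

*Keeping $r$ tokens.* Let $I\subset\{1,\dots,L\}$ be a uniformly random set of size $r$. For each $Y\in K$, Markov's inequality gives
$$\frac1r\sum_{l\in I}|y_l-z_l|^2\le\frac18$$
with probability at least $1/2$. So for some fixed $I$, this holds on a set of $q$-mass at least $\kappa/2$. By (1), the tokens in $I$ have the same joint law under $p$ and $q$.

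A unit vector within distance $1/2$ of a vector $z$ has inner product at least $\sqrt3/2$ with the direction of $z$. We apply (5) with $r$ tokens to each of the $N$ centers and obtain
$$\kappa/2\le\delta+Ne^{-3rd/8}.\tag{13}$$

*Keeping $r$ coordinates.* The same averaging gives a coordinate projection $P$ of rank $r$ such that
$$\sum_{l=1}^L|Py_l-Pz_l|^2\le\frac{rL}{8d}$$
on a set of $q$-mass at least $\kappa/2$. The law of $PY$ is the same under $p$ and $q$.

For a uniform unit vector $x$, the density of $Px$ on $\mathbb R^r$ is
$$\frac{\Gamma(d/2)}{\pi^{r/2}\,\Gamma((d-r)/2)}\,(1-|w|^2)^{(d-r-2)/2}\,\mathbf 1_{\{|w|<1\}}\le\Big(\frac d{2\pi}\Big)^{r/2},$$
where $\Gamma(\cdot)$ is the gamma function and we used $r\le d-2$. By the volume bound in $\mathbb R^{rL}$, each center accounts for $\sigma$-mass at most $(e/8)^{rL/2}\le e^{-rL/2}$. Hence
$$\kappa/2\le\delta+Ne^{-rL/2}.\tag{14}$$

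*Permuting tokens.* Linear functionals of $y_l-y_{l'}$ have rank at most one. So this difference has the same law under $p$ and $q$. For $l\ne l'$, it has length less than one with $\sigma$-probability at most $e^{-d/8}$. Outside a set of $q$-mass at most $L^2(e^{-d/8}+\delta)\le2e^{-d/16}$, all tokens are therefore at mutual distance at least one.

Fix such a tuple $Y$ and a center $z$, and put $k:=\lceil3L/4\rceil$. If $\|Y_\pi-z\|\le1/4$, then $|y_{\pi(l)}-z_l|<1/2$ for at least $k$ positions $l$. At each position, at most one token satisfies this inequality. The fraction of such permutations is thus at most $\binom Lk\frac{(L-k)!}{L!}=\frac1{k!}$. Since $q$ is exchangeable,
$$\kappa\le2e^{-d/16}+N/k!.\tag{15}$$

*Conclusion.* For large $m_0$, (13)–(15) imply
$$N\ge\frac1{12m}\max\{e^{3rd/8},\,e^{rL/2},\,k!\}.$$
Hence $\log N\ge c(rd+rL+L\log L)\ge c\,dL\rho^2$. ∎

*Duality.* Let $M$ be the maximum of $\mathbb E\langle X,Y\rangle$ over couplings of $\sigma$ and $q$. Kantorovich duality (Villani, 2003, Theorem 1.3) gives
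$$M=\inf_\psi\ \int\psi\,\mathrm dq+\mathbb E_{X\sim\sigma}\sup_{Y\in B^L}\big(\langle X,Y\rangle-\psi(Y)\big).$$
After passing to the double conjugate, $\psi$ is a supremum of affine functions with slopes in $\Omega$. So we may assume that $\psi$ is $1$-Lipschitz and that $\int\psi\,\mathrm dq=0$.

Then $\psi\ge-2$ on $B^L$. For $K:=\{\psi\le1/m\}$, we obtain $0\ge-2q(K)+(1-q(K))/m$, and hence $q(K)\ge1/(3m)$. The dual objective is at least
$$\mathbb E\sup_{Y\in K}\langle X,Y\rangle-\frac1m.$$

*Minoration.* We use Sudakov's inequality (Ledoux & Talagrand, 1991, Theorem 3.18). If a bounded Euclidean set needs $N$ balls of radius $a$ to be covered and $G$ is standard Gaussian, then the expected supremum of $G^\top y$ over the set is at least $ca\sqrt{\log N}$.

Let $G=(g_1,\dots,g_L)$ be standard Gaussian in $\mathbb R^{d\times L}$. With $a=\sqrt L/4$, Lemma A.3 yields
$$\mathbb E\sup_{Y\in K}\langle G/\sqrt d,Y\rangle\ge c\rho.$$
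Realize $X\sim\sigma$ by $x_l:=g_l/|g_l|$. Then $\mathbb E\|X-G/\sqrt d\|^2\le\mathbb E(|g_1|^2/d-1)^2=2/d$. It follows that
$$M\ge c\rho-\sqrt{2/d}-1/m.$$
Together with (4), this gives
$$\mathbf W^2(\boldsymbol\mu,\boldsymbol\nu)\le2-2M+4\delta\le2-2c\rho+2\sqrt{2/d}+2/m+4\delta.$$
Since $\rho\ge\sqrt{(\log m_0)/d}$ and $\rho\ge m^{-1/2}$, the last three terms sum to at most $c\rho$ for large $m_0$. ∎

### A.5 The Lower Bounds in Theorem 4.1

*Long texts.* Suppose $L>d^2$. Given $d$ tokens, repeat each of them $\lfloor L/d\rfloor$ times and fill the remaining positions with zeros. This operation commutes with projections and moves each cloud by at most $\sqrt{d/L}\le d^{-1/2}$. Hence
$$\Delta(d,L,r)\ge\Delta(d,d,r)-2/\sqrt d,$$
and $m=d$ on both sides. It therefore suffices to prove both lower bounds for $L\le d^2$.

*The bound in (2).* For $L\le d^2$, we have $(\log L)/d\le C(\log m)/m$. The claim follows from $\Delta\ge\Gamma$ and Theorem 4.2(1).

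*Small balls.* To prove (3), we first show that, for $Z\in\Omega$ and $s>0$,
$$\sigma\{X:\|X-Z\|\le s\}\le(4s)^n.\tag{16}$$
Give $\Omega$ the product metric of the unit spheres. The set in (16) lies in a geodesic ball of radius $\frac\pi2s\sqrt L$.

On a complete manifold with nonnegative Ricci curvature, a geodesic ball has at most the volume of a Euclidean ball of the same radius and dimension (Bishop & Crittenden, 1964). Our ball thus has volume at most $\big(\pi^3es^2/(2(d-1))\big)^{n/2}$.

The area of $\mathbb S^{d-1}$ exceeds the volume of the unit ball in $\mathbb R^{d-1}$, which contains a cube of side $2/\sqrt{d-1}$. So $\Omega$ has volume at least $(4/(d-1))^{n/2}$. Since $\pi^3e/8<16$, (16) follows.

*A random code.* Let $m\to\infty$ and $r/m\to\alpha<1$, and put
$$\theta:=\frac{n-D-4}{n}=\frac{(d-r)(L-r)-L-5}{(d-1)L}.$$
Then $\liminf\theta\ge(1-\alpha)^2$, so we may assume $\theta>0$. Set
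$$\varepsilon:=e^{-9/\theta},\qquad N:=\big\lceil\varepsilon^{-4}e^n(2/\varepsilon)^D\big\rceil.$$
For independent $Z_1,\dots,Z_N\sim\sigma$, let $\varphi:=\frac1N\sum_ik_{\varepsilon^2/2}(Z_i,\cdot)$. The second bound in (9) gives
$$\mathbb E\|\Pi(\varphi-1)\|_{L_2}^2\le\tau(\varepsilon^2/2)/N\le\varepsilon^4.$$
Fix centers with $\|\Pi(\varphi-1)\|_{L_2}\le\varepsilon^2$, and let $\boldsymbol\nu_0:=\frac1N\sum_i\delta_{\mathrm{cl}(Z_i)}$. By Lemma A.2, (4) and (7), there are $\boldsymbol\mu\sim_r\boldsymbol\nu$ with
$$\mathbf W(\boldsymbol\mu,\boldsymbol\omega)\le2\varepsilon,\qquad\mathbf W(\boldsymbol\nu,\boldsymbol\nu_0)\le3\varepsilon.$$

*Separation.* We have $L!\le d^{2L}\le4^n$ and $D\le n$. By (16), the $\boldsymbol\omega$-mass of the clouds within distance $10\varepsilon$ of some $\mathrm{cl}(Z_i)$ is at most
$$N\,L!\,(40\varepsilon)^n\le2\,(320\,e\,\varepsilon^\theta)^n=2\,(320\,e^{-8})^n\le\tfrac12.$$
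Hence $\mathbf W(\boldsymbol\omega,\boldsymbol\nu_0)\ge10\varepsilon/\sqrt2\ge7\varepsilon$. The triangle inequality gives $\Delta\ge2e^{-9/\theta}$, which proves (3). ∎

### A.6 Proofs of the Consequences

*Proof of Corollary 4.3.* Choose $\boldsymbol\mu\sim_r\boldsymbol\nu$ at nested distance at least $\Delta-\eta/2$. Given $\eta'>0$, approximate each within $\eta'$ by a uniform measure on $N$ clouds. After an arbitrarily small perturbation, all $2NL$ tokens are distinct.

Take $\mathcal V=\{1,\dots,2N\}$ and represent cloud $i$ by the text $(i,\dots,i)$. Let $h$ map its prefix of length $l$ to token $l$ of that cloud. Map all remaining prefixes to further distinct points of $B$.

Orthogonal projections are $1$-Lipschitz, and $M_{\xi,g}$ is $\|g\|_{L_2}$-Lipschitz with respect to $\mathrm W$. So every projected nested distance is at most $2\eta'$, and SOL is at most $2\eta'(d\,\mathbb E_\gamma\|g\|_{L_2}^2)^{1/2}$. The nested distance is at least $\Delta-\eta/2-2\eta'$. The claim follows for small $\eta'$. ∎

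*Proof of Proposition 4.4.* Put $\ell:=\lceil2d/\varepsilon^2\rceil\le3d/\varepsilon^2$. Let $Q$ be the Markov kernel on $\Omega$ that replaces each token $z$ independently by a unit vector $x$ with density proportional to $(1+x^\top z)^\ell$. The variable $(1+x^\top z)/2$ has law $\mathrm{Beta}(\ell+\frac{d-1}2,\frac{d-1}2)$. Therefore
$$\mathbb E|x-z|^2=\frac{2(d-1)}{\ell+d-1}\le\varepsilon^2.$$

By the Funk–Hecke formula, $Q$ is a linear combination of the $E_j$ with $\max_lj_l\le\ell$. It thus maps $\mathcal R$ into $\mathcal G:=\bigoplus_{k\le\ell L}\mathcal R_k$. Applying (8) with $u=1/(\ell L)$ gives
$$\dim\mathcal G\le e^2(2\ell L)^D\le8(6dL/\varepsilon^2)^{r(d+L)}.$$

Let $p$ be the lift of $\boldsymbol\mu$. The space $\mathcal G$ consists of continuous functions and contains the constants. By Carathéodory's theorem, some probability measure $p_0$ on at most $\dim\mathcal G$ points of $\operatorname{supp}p$ has the same integrals as $p$ on $\mathcal G$.

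Then $pQ$ and $p_0Q$ agree on every polynomial $f(PX)$, so all their rank-$r$ projections coincide. Take $\boldsymbol\mu_0$, $\boldsymbol\mu'$ and $\boldsymbol\mu_0'$ to be the cloud distributions of $p_0$, $pQ$ and $p_0Q$. ∎

## B Extended Related Work

**Random codes and secrecy.** Simulating a distribution by a noisy random code is the soft-covering idea of Wyner (1975). He & Yener (2014) use random codes to obtain asymptotic secrecy against linear observers of bounded rank. Our problem requires exact agreement of all projections together with a large distance between unordered clouds. Lemma A.1 treats all subspaces at once. The tree in Appendix A.3 is a form of Dudley's chaining (see Ledoux & Talagrand, 1991), and it avoids a logarithmic loss in the rate.

**Limited independence and cubature.** The relation $\sim_r$ is a rank analogue of the bounded indistinguishability of Bogdanov et al. (2016). Repairing approximate agreement by adding a small mass has a precedent for $k$-wise independence in Alon et al. (2003). The reduction to finitely many clouds in Proposition 4.4 is the cubature argument of Tchakaloff (1957).
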